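# One threshold is enough: a short proof of Lambin's theorem on seeming collusion

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lambin [2024] identifies the price on which two Q-learners settle when they explore at random and then play greedily. We give a short proof in the model that his argument uses: mean-field payoffs, no memory, and a common Q-table. A single threshold replaces the analysis of successive greedy actions, and convergence during exploration is proved rather than assumed. We require the predicted price to be unique, and we exclude one exact tie at which the statement is false. For generic payoffs, the result extends to separate tables at all but countably many learning rates. With memory it can fail, and we give a sufficient condition under which it holds for a common table.

**Keywords-** Q-learning, multi-agent reinforcement learning, algorithmic pricing, tacit collusion.

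## 1 Introduction

Pricing algorithms that learn side by side often end up charging more than the competitive price. The simulations of Calvano et al. [2020] made this observation well known, and its cause has been debated since.

Lambin [2024] proposes an explanation that involves no punishment. Two Q-learners first value each price against a rival who plays at random. They then stop exploring and abandon, together, the prices that fall short of these valuations. His Theorem 1 identifies the price they keep.

This paper proves that theorem without following the order in which prices are tried. We place a threshold just below the lowest value that the predicted price can take. That price never falls to the threshold, so only prices above the threshold can be played. Every other price either starts below it or drops below it after finitely many plays. The whole proof is in Section 3.3 and uses no outside result.

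We work with the recursion used in the original proof, in which payoffs are mean-field, there is no state, and one table describes both agents. As there, the predicted price is taken to be unique. We drop the assumption that Q-values converge and exclude one exact equality between payoffs. Some qualification is unavoidable: we show by example that the conclusion can fail at that equality, with separate tables, and with memory.

The ingredients have precedents. The contraction we use for exploration is standard (see Tsitsiklis [1994]). The idea that a floor under one Q-value eliminates inferior actions is familiar from optimistic initialization (Even-Dar and Mansour [2001], Sutton and Barto [2018]). Conjeaud [2026] uses such a floor to bound the payoffs of two greedy Q-learners from below. Our choice of floor comes from search theory. Lambin's formula has the form of the search rule of Weitzman [1979], which selects the option maximizing the minimum of its reservation value and its prize (Kleinberg et al. [2016], Armstrong [2017], Choi et al. [2018]). The first step of our proof is a version of that fact. Our contribution is to apply it to the learning process, where it removes the need to track switches between actions.

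Two other analyses of greedy play are close. Xu and Zhao [2026] show that memoryless learners in Bertrand-style games, with Q-values on a finite grid, are absorbed at a symmetric profile, and that any such profile can occur. Bertrand et al. [2025] follow a common table with one-period memory through successive phases in the prisoner's dilemma. Neither result gives Lambin's formula, of which we know no proof other than the original.

Section 2 reviews the original argument. Section 3 states and proves the theorem. Section 4, on which the proof does not depend, examines the assumptions. Section 5 concludes.

## 2 The original argument reexamined

The proof in Lambin [2024] has three parts. Lemma 1 assumes that Q-values converge during exploration and computes their limit through closed-form recursions. Lemma 2 solves the exploitation dynamics while the first greedy action stays greedy. The proof of the theorem then passes from one greedy action to the next until a stopping condition is met.

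The difficulty lies in the last part. An action is dropped as soon as its value falls below that of another, generally before it has reached its limit, and it may come back many times. The original proof acknowledges these returns but only sketches why the switching ends, and where. Completing it along the same lines requires control of these interleaved sequences. The argument below treats each action separately, so the interleaving plays no role.

## 3 A short proof

### 3.1 Stage game and notation

Two symmetric agents choose among prices $a_1,\dots,a_m$, with $m\ge2$. An agent who plays $a$ against $b$ earns $\pi(a,b)$. Let $\tilde\pi(a)$ be the average of $\pi(a,b)$ over $b$. As in Lambin [2024], prices are indexed so that $\tilde\pi(a_1)>\dots>\tilde\pi(a_m)$.

Given a discount factor $\delta\in[0,1)$, define

$$c_i=(1-\delta)\tilde\pi(a_i)+\delta\tilde\pi(a_1),\qquad d_i=\pi(a_i,a_i).$$

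Then $\tilde\pi(a_1)=c_1>\dots>c_m$. We set $c_{m+1}=-\infty$. The indices in Lambin's theorem are

$$J=\min\Big\{j:\ \max_{i\le j}d_i>c_{j+1}\Big\},\qquad I=\operatorname*{argmax}_{i\le J}d_i. \tag{1}$$

As this notation presupposes, we take the maximizer $I$ to be unique throughout.

### 3.2 Q-learning in two phases

Let $\alpha\in(0,1]$ be the learning rate and put $\lambda=\alpha(1-\delta)\in(0,1]$. We use the rescaled values $q_i=(1-\delta)Q(a_i)$. When an agent plays $a_i$ and receives $r$, only $q_i$ changes:

$$q_i\leftarrow(1-\alpha)q_i+\alpha\Big((1-\delta)r+\delta\max_k q_k\Big). \tag{2}$$

During the first $T_1$ periods (*exploration*), actions are drawn uniformly and independently over time. Under the mean-field assumption, $r=\tilde\pi(a_i)$. Afterwards (*exploitation*), each agent plays an action of highest value and receives the resulting profit.

The original proof describes both agents by one recursion and has them act in unison. We state this explicitly as the *common table* convention: the agents hold the same values and break ties in the same way. It holds, for instance, if they start from the same table and share their exploratory draws. During exploitation both agents then play the same $a_i$, with $q_i=\max_kq_k$ and $r=d_i$, so (2) becomes

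$$q_i\leftarrow(1-\lambda)q_i+\lambda d_i. \tag{3}$$

### 3.3 The limit price explained by a threshold

**Theorem 1** (Lambin [2024], with the exceptional tie excluded). *Consider memoryless mean-field learners with a common table and arbitrary initial values. Assume that*

$$d_k\ne c_I\quad\text{for all }k<I. \tag{H}$$

*Almost surely, for every sufficiently large $T_1$, the agents play $a_I$ in all but finitely many exploitation periods.*

*Proof.* **Step 1: the threshold.** There is a number $\theta$ such that

$$c_I,\,d_I>\theta,\qquad c_k<\theta\ \text{ for }k>J,\qquad d_k<\theta\ \text{ for }k\le J,\ k\ne I. \tag{4}$$

To see this, we check that the numbers to be placed below $\theta$ are smaller than both $c_I$ and $d_I$.

If $k>J$, then $c_k<c_I$, and $c_k\le c_{J+1}<d_I$ by (1). If $k\le J$ and $k\neq I$, then $d_k<d_I$. Moreover, the minimality of $J$ gives $d_i\le c_J$ for all $i<J$. Hence $d_k<d_I\le c_J<c_I$ when $I<J$. When $I=J$ we get $d_k\le c_I$, and (H) makes this strict.

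**Step 2: exploration.** Let $E=\max_k|q_k-c_k|$. Since $c_i=(1-\delta)\tilde\pi(a_i)+\delta\max_kc_k$, an update (2) of $q_i$ leaves it with an error of at most

$$(1-\alpha)|q_i-c_i|+\alpha\delta\,\big|\max_kq_k-\max_kc_k\big|\le(1-\lambda)E.$$

So $E$ never increases, and it shrinks by a factor $1-\lambda$ over any stretch in which every action is drawn. Almost surely every action is drawn infinitely often, so $E\to0$. By (4), for all large $T_1$, exploitation begins with $q_I>\theta$ and with $q_k<\theta$ for all $k>J$.

**Step 3: exploitation.** Since $d_I>\theta$, the update (3) keeps $q_I$ above $\theta$ forever. An action can therefore be played only while its value exceeds $\theta$. An action $a_k$ with $k>J$ starts below $\theta$, so it is never played. An action $a_k$ with $k\le J$ and $k\ne I$ cannot be played infinitely often, because (3) would drive its value to $d_k<\theta$. Only $a_I$ remains. □

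Thus, once $T_1$ is large enough, the agents play $a_I$ at date $T_1+T_2$ for all large $T_2$, which is the original conclusion. The required $T_1$ is random, as any fixed number of draws may miss an action.

The inequalities (4) also show that, under (H),

$$I=\operatorname*{argmax}_{1\le i\le m}\ \min\{c_i,d_i\}.$$

To be kept, a price must look good against a random rival and also pay well when both agents charge it.

## 4 Ties, separate tables and memory

Our examples use the following prisoner's dilemma, where $\sigma>0$ and the entries are the row player's profits.

| | $a_1$ | $a_2$ |
|---|---|---|
| $a_1$ | $0$ | $6$ |
| $a_2$ | $-\sigma$ | $5$ |

Here $\tilde\pi(a_1)=3$, $\tilde\pi(a_2)=(5-\sigma)/2$ and $d=(0,5)$. In each example $c_2\ge0$, so (1) gives $J=I=2$.

### 4.1 The excluded tie is a true exception

Suppose that $\lambda<1$ and that $d_k=c_I$ for some $k<I$. Start from the table $q=c$, which exploration leaves unchanged. Then $q_k$ begins at $c_k>d_k$, and by (3) it stays strictly above $d_k=c_I$. The value of $a_I$ remains $c_I$ until $a_I$ is played, so $a_I$ is never played.

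The conclusion of Theorem 1 therefore fails, for some initial table, whenever (H) fails and $\lambda<1$. The game above with $\sigma=5$, $\delta=0$ and $\alpha<1$ is an instance.

### 4.2 Separate tables

With independent draws, the two tables generally differ slightly when exploration ends. This is harmless unless two actions come close to a tie.

**Proposition 1.** *Fix the game and $\delta$. Assume (H), and assume $d_I\ne c_k$ for all $k\ne I$. For all $\alpha\in(0,1]$ outside a countable set, the conclusion of Theorem 1 holds for memoryless mean-field learners who have their own initial tables and explore independently.*

*Proof.* Call *reference path* the exploitation path of a common table started at $c$. By Step 3, it plays each $a_k$ with $k\ne I$ a finite number $n_k$ of times. On this path, the value of $a_i$ after $n$ plays is

$$x_{i,n}=d_i+(1-\lambda)^n(c_i-d_i).$$

The differences $x_{i,n}-x_{k,n'}$ for $i\ne k$, and $x_{k,n}-d_I$ for $k\ne I$, are polynomials in $\alpha$ that do not vanish at $\alpha=0$. Exclude their roots, which form a countable set.

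The gap between the two highest values on the reference path is then positive at every date. It converges to $d_I-\max_{k\ne I}x_{k,n_k}$, which is nonzero. Hence it is bounded below by some $\gamma>0$.

Step 2 applies to each agent separately. For large $T_1$, both tables are therefore at sup-norm distance less than $\gamma/2$ from $c$. Whenever both are this close to the reference table, both agents choose the reference action, and (3) does not increase their distance from that table. By induction, both follow the reference path forever. □

Exceptional learning rates do exist. Take $\sigma=2$, $\delta=0$, $\alpha=1/2$ and zero initial values, so that $c=(3,3/2)$. An agent who has drawn $a_i$ exactly $N_i$ times holds $q_i=c_i(1-2^{-N_i})$. If both agents have drawn $a_1$ at least once, both play it first. Each then holds

$$q_1=\tfrac32(1-2^{-N_1}),\qquad q_2=\tfrac32(1-2^{-N_2}),$$

with her own counts. Their next actions thus differ with probability tending to $1/2$ as $T_1\to\infty$. In that event, the agent playing $a_2$ receives $-2$ and her $q_2$ becomes negative. Her $q_1$ is never negative, so she never plays $a_2=a_I$ again.

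### 4.3 Algorithms with memory

Lambin [2024] omits the state from his notation on the grounds that the setting accommodates any state built from past observations. With states, however, playing $a_i$ in state $s$ and moving to $s'$ gives

$$q(s,i)\leftarrow(1-\alpha)q(s,i)+\alpha\Big((1-\delta)r+\delta\max_kq(s',k)\Big), \tag{5}$$

and this no longer reduces to (3).

**A counterexample.** Take $\sigma=5$, $\delta=1/2$ and $\alpha=3/4$, so that $c=(3,3/2)$ and (H) holds. Let the state be the last pair of actions, and write $s_i=(a_i,a_i)$. Start both agents from $q(s,\cdot)=c$ in every state, which exploration leaves unchanged. With independent draws, exploitation begins outside $s_2$ with probability $3/4$, whatever $T_1\geq1$.

In that event the agents play $a_1$ until $q(s_1,1)$ has gone from $3$ to $15/8$ and then to $75/64<3/2$. They then play $a_2$, after which

$$y:=q(s_1,2)=27/8,\qquad z:=q(s_2,1)=3,\qquad q(s_2,2)=3/2.$$

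As long as $y\ge16/5$ and $z\ge8/5$, they play $a_1$ in $s_2$ and $a_2$ in $s_1$. The corresponding updates are

$$z\leftarrow\tfrac14z+\tfrac34\cdot\tfrac y2,\qquad y\leftarrow\tfrac14y+\tfrac34\big(\tfrac52+\tfrac z2\big).$$

Both updates preserve the two inequalities. The agents therefore alternate between $a_1$ and $a_2$ forever, instead of settling on $a_I$. This alternation is the "lose-shift" behavior studied by Bertrand et al. [2025].

**A sufficient condition.** The threshold argument survives if (H) is strengthened.

**Proposition 2.** *Consider mean-field learners with a common table and a common state from a finite set. Assume that unending exploration would almost surely update every state–action pair infinitely often, and that*

$$(1-\delta)d_k+\delta d_I<c_I\quad\text{for all }k\le J,\ k\ne I. \tag{6}$$

*Then the conclusion of Theorem 1 holds.*

*Proof.* Condition (6) implies (H). Its left-hand sides are smaller than both $c_I$ and $d_I$, so we can choose $\theta$ in (4) above all of them. Step 2 applies unchanged to state–action pairs. For large $T_1$, exploitation thus begins with $q(s,I)>\theta>q(s,k)$ for all $s$ and all $k>J$.

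The inequalities $q(s,I)>\theta$ persist, because (5) averages $q(s,I)$, $d_I$ and a number no smaller than $q(s',I)$. Hence the value $w_t$ of the pair played at date $t$ always exceeds $\theta$, and only actions $a_i$ with $i\le J$ are played.

Each update averages existing values and a profit, so $L=\limsup_t w_t$ is finite. The maximum in (5) equals $w_t$ if $s'=s$, and $w_{t+1}$ otherwise. Any pair $(s,i)$ played infinitely often therefore satisfies

$$\limsup_t q(s,i)\le(1-\delta)d_i+\delta L.$$

There are finitely many pairs and $d_i\le d_I$, so $L\le(1-\delta)d_I+\delta L$, that is, $L\le d_I$. If such a pair had $i\ne I$, its value would eventually stay below $\theta$, contradicting $w_t>\theta$. □

Condition (6) holds automatically when $d_I\le c_I$, and in particular when $I<J$. When $\delta=0$, it is equivalent to (H).

## 5 Conclusion

For memoryless mean-field learners with a common table, and outside one exact tie, Lambin's theorem follows from a contraction and a threshold. The predicted price stays above the threshold, and every other price is played at most finitely often. The same argument covers separate tables for generic parameters, and a common table with memory under condition (6). Without such a condition, learners with memory may cycle, so the theorem cannot be applied to them in general.
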